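\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dist}{dist}

\title{Steering exact penalty DCA with equality constraints: boundedness and exact growth rate of the penalty parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theory of Dolgopolik's steering exact penalty DCA requires a bounded penalty parameter, and boundedness was known only for inequality constraints satisfying a Slater-type condition. We show that with a nonlinear equality constraint the method can converge to non-critical points, and that one safeguard removes this defect: the parameter is never raised by more than a fixed multiple of the current constraint violation. The parameter then stays bounded under a weak regularity condition that admits nonsmooth equality constraints. For subanalytic problems we determine its behaviour, without any constraint qualification, along every bounded run with a feasible limit point. It is bounded if and only if the penalty function is exact along the run. Otherwise it has the exact order $n^{(1-\alpha)/(2-\alpha)}$, where the rational number $\alpha\in(0,1)$ is the H\"older exponent of exactness along the run.
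\end{abstract}

\section{Introduction}

The DCA minimises a DC (Difference of Convex) function by successively minimising its convex majorants; see the survey \cite{LP18}. When DC constraints are present and no feasible point is known, it is usually applied to an exact penalty function \cite{LHP14,LB16}, and much depends on how the penalty parameter is updated.

The steering rules of Byrd et al.\ \cite{BNW,BLN} were adapted to nonsmooth DC problems with equality and inequality constraints by Strekalovsky \cite{Str} and Dolgopolik \cite{D21}. Dolgopolik proved that feasible limit points of his method are critical if the penalty parameters $c_n$ are bounded \cite[Thm.~3.8]{D21}. He established boundedness under four assumptions \cite[Thm.~3.10]{D21}: there are no equality constraints, the objective is coercive on the feasible set, the iterates converge, and linearised Slater's condition holds at the limit. Whether limit points are critical when $c_n\to+\infty$ was left open.

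Boundedness of the penalty parameter remains a bottleneck for related methods. It is left for future research in the extension of \cite{D21} to optimal control \cite{D23}, and it is a hypothesis of the complexity and convergence theorems of He, Liu and Pan \cite{HLP}. In \cite{LHP14,YYZZ,XPZ} it is derived from conditions of Mangasarian--Fromovitz type. For smooth problems, Cartis, Gould and Toint \cite{CGT} gave complexity bounds for a steering method with bounded and with unbounded parameters. Andreani et al.\ \cite{AHPS} showed that the error bound is the weakest constraint qualification keeping the multipliers of an augmented Lagrangian method bounded. Boundedness has also been tied to exactness for primal-dual methods \cite{BGIK,D24}, but these minimise a nonconvex function globally, or almost globally, at each iteration.

Our goal is to extend the two theorems of Dolgopolik to equality constraints and to degenerate problems. The method has to be changed for this purpose. Indeed, when it minimises a linear function over a circle, it converges to non-critical points from an open set of initial guesses (Example~\ref{ex:circle}). This answers the open question in the negative. We therefore impose the ceiling
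\[
 c_{n+1}\le c_n+\rho\,\varphi(x_n),
\]
where $\varphi$ is the constraint violation and $\rho>0$ is arbitrary. The subproblems and the steering tests are unchanged, and $\rho=+\infty$ gives the original method. Throughout, the iterates are assumed to be bounded, but not to converge.

Theorem~\ref{th:regular} shows that $\{c_n\}$ is bounded and all limit points are critical under a regularity condition that admits nonsmooth equality constraints. The condition is weaker than linearised Slater's condition, and for subanalytic problems it holds on the whole feasible set for almost all right-hand sides. The same theorem removes the convergence and coercivity assumptions for the original method.

Our main result, Theorem~\ref{th:main}, concerns subanalytic problems and needs no constraint qualification, smoothness or strong convexity. It gives a necessary and sufficient condition for the boundedness of $\{c_n\}$, and the exact order of growth of $c_n$ when this condition fails. We know of no earlier result of this kind for a DCA-type method.

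Several ingredients are borrowed. Increments proportional to the violation come from the modified subgradient method \cite{BGIK}, and dividing the penalty function by its parameter is a standard device (cf.\ \cite{BLN}). We study the value function of a convex subproblem, as Bolte and Pauwels \cite{BP} do, and sum a {\L}ojasiewicz inequality as in \cite{AB}. The idea of finitely many exponents, one of which a trajectory eventually selects, goes back to the proof of the gradient conjecture \cite{KMP}.

Section~\ref{sec:crit} fixes the notions of criticality. The method is described and analysed in Section~\ref{sec:method}. The examples of Section~\ref{sec:ex} show that the results are sharp.

\section{Critical points of DC optimisation problems}\label{sec:crit}

We consider the problem
\[
 \text{minimise } f_0(x)\quad\text{subject to}\quad f_i(x)\le0,\ i\in\mathcal I,\quad f_j(x)=0,\ j\in\mathcal E,\quad x\in A. \tag{$\mathcal P$}
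\]
Here $f_k=g_k-h_k$ with convex $g_k,h_k\colon\mathbb R^d\to\mathbb R$, the sets $\mathcal I$ and $\mathcal E$ partition $\{1,\dots,m\}$, and $A$ is closed and convex, with normal cone $N_A$. Let $\Omega$ be the feasible set and $|\cdot|$ the Euclidean norm. Put
\[
 \varphi=\sum_{i\in\mathcal I}\max\{f_i,0\}+\sum_{j\in\mathcal E}|f_j|,\qquad \Phi_c=f_0+c\varphi .
\]

Denote by $P$ the set of pairs $p=(x,V)$, where $x\in A$ and $V$ collects subgradients $v_k\in\partial h_k(x)$, $0\le k\le m$, and $w_j\in\partial g_j(x)$, $j\in\mathcal E$. The part of $P$ lying over a compact set of points $x$ is compact \cite[Thms.~24.4, 24.7]{Roc}. For $p\in P$ define
\begin{gather*}
 a_k(z,p)=g_k(z)-h_k(x)-\langle v_k,z-x\rangle,\qquad b_j(z,p)=h_j(z)-g_j(x)-\langle w_j,z-x\rangle,\\
 \Gamma=\sum_{i\in\mathcal I}\max\{a_i,0\}+\sum_{j\in\mathcal E}\max\{a_j,b_j\},\qquad Q_c=a_0+c\,\Gamma .
\end{gather*}
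The convex functions $a_0(\cdot,p)$, $\Gamma(\cdot,p)$ and $Q_c(\cdot,p)$ majorise $f_0$, $\varphi$ and $\Phi_c$ respectively, with equality at $z=x$. Hence the gaps
\[
 \Delta_c(p)=\Phi_c(x)-\inf_{z\in A}Q_c(z,p),\qquad \delta(p)=\varphi(x)-\inf_{z\in A}\Gamma(z,p)
\]
satisfy $\Delta_c(p)\ge0$ and $0\le\delta(p)\le\varphi(x)$. As suprema of continuous functions, they are lower semicontinuous in $(p,c)$.

\begin{definition}[\cite{D21}]
A point $x\in A$ is a \emph{generalised critical point} for $c>0$ if $\Delta_c(x,V)=0$ for some $(x,V)\in P$. It is \emph{critical} for $(\mathcal P)$ if it is feasible and generalised critical for some $c$. It is \emph{critical for $\varphi$} if $\delta(x,V)=0$ for some $(x,V)\in P$.
\end{definition}

By \cite[Lemma~2.2]{D21}, criticality for $(\mathcal P)$ is equivalent to a multiplier rule, which for smooth data is the KKT system.

We call $(\mathcal P)$ \emph{subanalytic} if $A$ and the graphs of all $g_k,h_k$ are subanalytic. This covers semialgebraic data and finite maxima of analytic functions. The restrictions of such data to balls are globally subanalytic; we say \emph{definable} for short. We use the following standard facts \cite{vdDM}.
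\begin{enumerate}
\item[(S1)] Sets given by first-order formulas in definable data are definable. A definable family of nonempty sets has a definable selection.
\item[(S2)] A definable set splits into finitely many $C^1$ cells, on each of which finitely many given definable functions are $C^1$. In particular, a definable function of one variable is piecewise $C^1$ and monotone, and the number of pieces is bounded within a definable family. Hence the lengths $\int|\dot p|$ of a definable family of curves in a bounded set are uniformly bounded.
\item[(S3)] If $\psi$ is definable and positive for large $t$, then $\psi(t)\sim Kt^q$ and $t\psi'(t)/\psi(t)\to q$ as $t\to+\infty$, for some $K>0$ and $q\in\mathbb Q$. The analogous statement holds as $t\to+0$.
\end{enumerate}

\section{Steering exact penalty DCA with a ceiling}\label{sec:method}

\subsection{A description of the algorithm}

\noindent\textbf{Initialisation.} Choose $x_0\in A$, $c_0>0$, $\eta_1,\eta_2\in(0,1)$, $\varepsilon_{feas}>0$, $\tau>1$ and $\rho\in(0,+\infty]$. Set $n=0$.

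\smallskip\noindent\textbf{Step 1.} Choose $p_n=(x_n,V_n)\in P$ and compute $\delta_n=\delta(p_n)$. Put $\overline c_n=c_n+\rho\varphi(x_n)$ if $\rho<+\infty$, and $\overline c_n=+\infty$ otherwise. Set $c=c_n$.

\smallskip\noindent\textbf{Step 2.} Find a minimiser $z$ of $Q_c(\cdot,p_n)$ on $A$ and check the steering tests
\begin{align}
 \varphi(x_n)-\Gamma(z,p_n)&\ge\begin{cases}\eta_1\delta_n,&\text{if }\delta_n>0,\\-\varepsilon_{feas},&\text{if }\delta_n=0,\end{cases}\label{T1}\\
 \Delta_c(p_n)&\ge\eta_2c\big(\varphi(x_n)-\Gamma(z,p_n)\big).\label{T2}
\end{align}

\noindent\textbf{Step 3.} If a test fails and $c<\overline c_n$, replace $c$ by $\min\{\tau c,\overline c_n\}$ and return to Step~2.

\smallskip\noindent\textbf{Step 4.} Put $x_{n+1}=z$ and $c_{n+1}=c$, increase $n$ by one, and return to Step~1.

\medskip
For $\rho=+\infty$ this is the method of \cite{D21} with multiplicative updates. There the two tests are enforced one after the other. The outcome is the same, because \eqref{T1} holds whenever $\Gamma(z,p_n)=0$ and persists as $c$ grows \cite[Lemma~3.3]{D21}.

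\subsection{Correctness of the method}

The following assumption is in force from now on. It holds, for instance, if $A$ is bounded.

\begin{assumption}
The functions $\Gamma(\cdot,p_n)$ and $Q_c(\cdot,p_n)$, $c\ge c_n$, attain their minima on $A$, and the sequence $\{x_n\}$ is bounded.
\end{assumption}

The loop in Steps 2 and 3 is then finite. This is obvious for $\rho<+\infty$, and it is \cite[Thm.~3.4]{D21} for $\rho=+\infty$. Write
\[
 \varphi_n=\varphi(x_n),\quad E_n=\Phi_{c_n}(x_n),\quad \Delta_n=\Delta_{c_{n+1}}(p_n),\quad \eta=\eta_1\eta_2 .
\]
Since $Q_c$ majorises $\Phi_c$, we have
\begin{equation}\label{eq:descent}
 E_{n+1}\le Q_{c_{n+1}}(x_{n+1},p_n)=E_n+(c_{n+1}-c_n)\varphi_n-\Delta_n .
\end{equation}
The loop ends when both tests hold or the ceiling is reached. Therefore
\begin{equation}\label{eq:alt}
 \text{either}\quad\Delta_n\ge\eta c_{n+1}\delta_n,\quad\text{or}\quad \rho<+\infty\ \text{ and }\ c_{n+1}-c_n=\rho\varphi_n .
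\end{equation}

\subsection{Convergence of the infeasibility measure}

The last assertion of the next theorem was proved in \cite[Thms.~3.6, 3.7]{D21} assuming that $\{x_n\}$ converges or that the increases of $\varphi_n$ are summable.

\begin{theorem}\label{th:feas}
Let $\rho\in(0,+\infty]$. Then $\sum_n\Delta_n/c_{n+1}<+\infty$, the sequence $\{\varphi_n\}$ converges if $c_n\to+\infty$, and every limit point of $\{x_n\}$ is critical for $\varphi$.
\end{theorem}

\begin{proof}
Put $\underline f=\inf_nf_0(x_n)$ and $\Psi_n=(E_n-\underline f)/c_n=\varphi_n+(f_0(x_n)-\underline f)/c_n\ge0$. By \eqref{eq:descent},
\[
 \Psi_{n+1}\le\varphi_n+\frac{f_0(x_n)-\underline f-\Delta_n}{c_{n+1}}\le\Psi_n-\frac{\Delta_n}{c_{n+1}} .
\]
Thus $\{\Psi_n\}$ converges, and the first two assertions follow.

Let $x_*$ be a limit point, and take a subsequence along which $p_n\to p_*=(x_*,V_*)\in P$. If $\{c_n\}$ is bounded, then \eqref{eq:alt} and $\delta_n\le\varphi_n$ give $\delta_n\to0$, so $\delta(p_*)=0$. If $c_n\to+\infty$, fix $y\in A$ and pass to the limit in
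\[
 \frac{\Delta_n}{c_{n+1}}\ge\varphi_n-\Gamma(y,p_n)+\frac{f_0(x_n)-a_0(y,p_n)}{c_{n+1}} .
\]
We obtain $\Gamma(y,p_*)\ge\varphi(x_*)$, so again $\delta(p_*)=0$.
\end{proof}

\subsection{Convergence to critical points}

The ceiling preserves the conclusions of \cite[Thm.~3.8]{D21}, although a bounded sequence $\{c_n\}$ need no longer be eventually constant.

\begin{theorem}\label{th:crit}
Let $\rho\in(0,+\infty]$ and $c_n\to c_*<+\infty$. Then $\{E_n\}$ converges, all limit points of $\{x_n\}$ are generalised critical for $c_*$, and the feasible ones are critical for $(\mathcal P)$. If $h_0$ is strongly convex, then $x_{n+1}-x_n\to0$.
\end{theorem}

\begin{proof}
The sequence $E_n=\underline f+c_n\Psi_n$ converges, and $\Delta_n\to0$ by Theorem~\ref{th:feas}. By lower semicontinuity, $\Delta_{c_*}(p_*)=0$ at every limit point $p_*$ of $\{p_n\}$. If $h_0$ is strongly convex with modulus $\mu$, one can add $\frac\mu2|x_{n+1}-x_n|^2$ to the left-hand side of \eqref{eq:descent}, which gives the last claim.
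\end{proof}

\subsection{Sufficient conditions for the boundedness of the penalty parameter}

For $\mathcal E=\emptyset$, \emph{linearised Slater's condition} holds at $x_*\in A$ if for every $p=(x_*,V)\in P$ there is $y\in A$ with $a_i(y,p)<0$ for all $i\in\mathcal I$. It has no direct analogue for equalities, since $a_j+b_j\ge0$. We replace it as follows.

\begin{definition}
A point $x_*\in A$ is \emph{regular} if there are $\sigma,\kappa>0$ such that, for every $p=(x,V)\in P$ with $x$ close enough to $x_*$, some $y\in A$ satisfies
\begin{equation}\label{eq:reg}
 |y-x|\le\kappa\varphi(x),\qquad\Gamma(y,p)\le(1-\sigma)\varphi(x).
\end{equation}
\end{definition}

\begin{proposition}\label{pr:reg}
A point $x_*$ is regular in each of the following cases.
\begin{enumerate}
\item $\mathcal E=\emptyset$ and linearised Slater's condition holds at $x_*$.
\item $x_*\in\Omega$, the functions $h_k$, $k\ge1$, and $g_j$, $j\in\mathcal E$, are differentiable at $x_*$, and $\dist(x,\Omega)\le\kappa\varphi(x)$ for some $\kappa$ and all $x\in A$ near $x_*$.
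\item $x_*\in\Omega$, and the set $A$ and the functions $g_k,h_k$, $k\ge1$, are polyhedral.
\item $x_*\in\Omega$ and, with $D_k=\partial g_k(x_*)-\partial h_k(x_*)$, the inclusion
\begin{equation}\label{eq:MF}
 0\in\sum_{i\in\mathcal I\colon f_i(x_*)=0}\lambda_iD_i+\sum_{j\in\mathcal E}(\mu_jD_j-\mu_j'D_j)+N_A(x_*),\qquad\lambda_i,\mu_j,\mu'_j\ge0,
\end{equation}
implies that $\lambda=0$ and $\mu=\mu'$.
\end{enumerate}
If $(\mathcal P)$ is subanalytic, then for almost every $r\in\mathbb R^m$ the problem with $g_k$ replaced by $g_k-r_k$, $k\ge1$, satisfies condition~4 at all its feasible points.
\end{proposition}

\begin{proof}
\textbf{Case 1.} By compactness and continuity there are $\varepsilon>0$ and a finite set $Y\subset A$ with the following property. For every $p\in P$ with $x$ near $x_*$, some $\widehat y\in Y$ satisfies
\begin{equation}\label{eq:slater}
 a_i(\widehat y,p)\le-\varepsilon\quad\forall i\in\mathcal I .
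\end{equation}
Put $y=(\varepsilon x+\varphi(x)\widehat y)/(\varepsilon+\varphi(x))$. Then $\Gamma(y,p)=0$ by convexity, and $|y-x|\le|\widehat y-x|\varphi(x)/\varepsilon$.

\textbf{Case 2.} Let $y$ be a point of $\Omega$ nearest to $x$. For $v_k'\in\partial h_k(y)$ we have
$0\le a_k(y,p)-f_k(y)\le\langle v'_k-v_k,y-x\rangle$.
Both subgradients tend to $\nabla h_k(x_*)$ as $x\to x_*$. The same argument applies to $b_j+f_j$. Hence $\Gamma(y,p)=o(|y-x|)=o(\varphi(x))$.

\textbf{Case 3.} Write $g_k,h_k$, $k\ge1$, as finite maxima of affine pieces. Let $C(x)$ consist of the points of $A$ at which all pieces active at $x$ are active. There are finitely many such polyhedra, and $x_*\in C(x)$ for $x$ near $x_*$. On $C(x)$ the constraint functions are affine. Moreover, $\Gamma(\cdot,p)=\varphi$ on $C(x)$, because subgradients at $x$ are convex combinations of slopes of active pieces. Hoffman's error bound for linear systems \cite{Hof} gives $y\in C(x)\cap\Omega$ with $|y-x|\le\kappa\varphi(x)$, where $\kappa$ does not depend on $x$.

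\textbf{Case 4.} Suppose that $x_*$ is not regular. Then there are $p^l=(x^l,V^l)\in P$, $l\ge2$, with $x^l\to x_*$ and $\varphi(x^l)>0$, such that $\Gamma(y,p^l)>(1-l^{-2})\varphi(x^l)$ whenever $y\in A$ and $|y-x^l|\le\varphi(x^l)$. Let $y^l$ minimise $\Gamma(y,p^l)+|y-x^l|/l$ over these $y$. Comparison with $y=x^l$ gives $|y^l-x^l|<\varphi(x^l)/l$, and so
\[
 \dist\big(0,\partial_z\Gamma(y^l,p^l)+N_A(y^l)\big)\le1/l .
\]
Expanding the subdifferential and passing to a subsequence, we obtain \eqref{eq:MF} with coefficients in $[0,1]$. We may assume that one fixed constraint is violated at every $x^l$ by at least $\varphi(x^l)/m$. Since $|y^l-x^l|=o(\varphi(x^l))$, for large $l$ only the violated term of the corresponding maximum is active at $y^l$. Thus some $\lambda_i$ or some $|\mu_j-\mu_j'|$ equals $1$, a contradiction.

\textbf{Generic right-hand sides} (cf.\ \cite{BHP} for smooth constraints). Fix a ball. The set of those $r$ for which condition~4 fails at some feasible point $x(r)$ of this ball is definable. Suppose that it has positive measure. By (S1) and (S2), it contains an open set on which the active constraints do not change and $x(\cdot)$, $g_k(x(\cdot))$, $h_k(x(\cdot))$ are $C^1$.

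Let $J$ be the Jacobian of $x(\cdot)$ at a point $\bar r$ of this open set. For $\xi\in\partial g_k(x(\bar r))$ the function $g_k(x(r))-\langle\xi,x(r)\rangle$ is minimal at $\bar r$, so $J^T\xi=\nabla(g_k\circ x)(\bar r)$. The same holds for $h_k$, and similarly $J^T$ vanishes on $N_A(x(\bar r))$. For an active constraint $f_k(x(r))\equiv r_k$, so $J^T$ maps $D_k$ to the $k$th coordinate vector. Applying $J^T$ to \eqref{eq:MF} gives $\lambda=0$ and $\mu=\mu'$, contrary to the choice of $x(\bar r)$. It remains to take a countable union of balls.
\end{proof}

\begin{theorem}\label{th:regular}
Suppose that one of the following conditions holds:
\begin{enumerate}
\item $\rho<+\infty$ and all limit points of $\{x_n\}$ are regular;
\item $\rho=+\infty$, $\mathcal E=\emptyset$, $f_0$ is bounded below on $\Omega$, and linearised Slater's condition holds at all limit points of $\{x_n\}$.
\end{enumerate}
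Then $\{c_n\}$ is bounded, and all limit points of $\{x_n\}$ are feasible and critical for $(\mathcal P)$.
\end{theorem}

\begin{proof}
In both cases every limit point $x_*$ is regular, so $\delta(x_*,V)\ge\sigma\varphi(x_*)$ for all $(x_*,V)\in P$. By Theorem~\ref{th:feas} it is feasible. In view of Theorem~\ref{th:crit}, it remains to exclude that $c_n\to+\infty$. Suppose that this happens.

\textbf{Case 1.} The set of limit points is compact. Hence, for large $n$, \eqref{eq:reg} holds at $p_n$ with common constants $\sigma,\kappa$ and some $y_n\in A$. Let $K$ be a common Lipschitz constant of the functions $a_0(\cdot,p_n)$ on a ball containing all $x_n$ and $y_n$. For large $n$,
\[
 \Delta_n\ge\Phi_{c_{n+1}}(x_n)-Q_{c_{n+1}}(y_n,p_n)\ge(\sigma c_{n+1}-K\kappa)\varphi_n\ge\tfrac12\sigma c_{n+1}\varphi_n .
\]
Theorem~\ref{th:feas} gives $\sum\varphi_n<+\infty$. The ceiling then bounds $\{c_n\}$, a contradiction.

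\textbf{Case 2.} By compactness, for large $n$, \eqref{eq:slater} holds at $p_n$ with a common $\varepsilon$ and with points $\widehat y_n$ from a finite set. Let $z\in A$ and $t=\Gamma(z,p_n)>0$. The point $z'=(\varepsilon z+t\widehat y_n)/(\varepsilon+t)$ satisfies $\Gamma(z',p_n)=0$, so $z'\in\Omega$. By convexity,
\[
 a_0(z',p_n)-a_0(z,p_n)\le\frac t\varepsilon\big(a_0(\widehat y_n,p_n)-a_0(z',p_n)\big)\le\frac t\varepsilon\Big(a_0(\widehat y_n,p_n)-\inf_\Omega f_0\Big)<c_nt
\]
for all $n$ beyond an index that does not depend on $z$. For such $n$, every minimiser found in Step~2 has $\Gamma(z,p_n)=0$. Hence eventually $\varphi_n=\delta_n=0$, and both tests hold with $c=c_n$. So $c_n$ is eventually constant, a contradiction.
\end{proof}

\subsection{Growth of the penalty parameter without constraint qualifications}

We write $\xi_n\lesssim\zeta_n$ if $\xi_n\le C\zeta_n$ for some $C>0$ and all large $n$, and $\xi_n\asymp\zeta_n$ if also $\zeta_n\lesssim\xi_n$. The constants may depend on the run.

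\begin{theorem}\label{th:main}
Let $(\mathcal P)$ be subanalytic, let $\rho<+\infty$, and let $\{x_n\}$ have a feasible limit point. Put $f_*=\limsup_nf_0(x_n)$.
\begin{enumerate}
\item The sequence $\{c_n\}$ is bounded if and only if the penalty function is exact along the run, that is, there is $c>0$ such that $\Phi_c(x_n)\ge f_*$ for infinitely many $n$.
\item If $\{c_n\}$ is unbounded, then $\varphi(x_n)\to0$ and there is a rational $\alpha\in(0,1)$ such that
\begin{equation}\label{eq:law}
 c_n\asymp n^{\frac{1-\alpha}{2-\alpha}},\qquad f_*-\Phi_{c_n}(x_n)\asymp n^{-\frac{\alpha}{2-\alpha}},\qquad\varphi(x_n)^\alpha\lesssim f_*-f_0(x_n).
\end{equation}
Moreover, along a set of indices of density one,
\begin{equation}\label{eq:dens}
 \varphi(x_n)\asymp n^{-\frac1{2-\alpha}},\qquad f_*-f_0(x_n)\asymp\varphi(x_n)^\alpha,\qquad c_{n+1}\Delta_n\to0 .
\end{equation}
\end{enumerate}
\end{theorem}

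The proof rests on three lemmas about a regularised subproblem, which the algorithm itself never solves. Let $P_0$ be the part of $P$ over a closed ball containing $\{x_n\}$. It is compact and definable. For $p=(x,V)\in P_0$ and $c\ge1$ put
\[
 M=\min_{z\in A}\Big\{Q_c(z,p)+\frac c2|z-x|^2\Big\} .
\]
With $z$ denoting the minimiser, define the following functions of $(p,c)$:
\[
 \omega=a_0(z,p),\qquad\gamma=\Gamma(z,p)+\tfrac12|z-x|^2,\qquad u=\sqrt{2(\Phi_c(x)-M)/c}.
\]
Thus $M=\omega+c\gamma=\Phi_c(x)-cu^2/2$ and $cu^2\le2\Delta_c(p)$.

\begin{lemma}\label{lem:env}
The functions $M,\omega,\gamma,u$ are definable, $\omega$ is bounded, $|z-x|\le u$, and $|\gamma-\varphi(x)|\le Lu$ for a constant $L\ge1$. Along every definable curve $t\mapsto(p(t),c(t))\in P_0\times[1,+\infty)$, for all but finitely many $t$,
\begin{equation}\label{eq:env}
 |\dot M-\gamma\dot c|\le(m+2)\,cu\,|\dot p| .
\end{equation}
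\end{lemma}

\begin{proof}
The minimised function is strongly convex with modulus $c$ and equals $\Phi_c(x)$ at $x$. This gives $|z-x|\le u$. By convexity and compactness, $Q_c(y,p)\ge\Phi_c(x)-cK|y-x|$ for all $y$, with $K$ independent of $p$ and $c\ge1$. Hence $|z-x|\le2K$, and the minimisation can be restricted to a fixed ball. Definability follows from (S1). The bounds on $\omega$ and $\gamma$ follow from uniform Lipschitz continuity on that ball.

Fix $t$ at which $M$, $p$, $c$ and all $h_k(x(\cdot))$, $g_j(x(\cdot))$ are differentiable, and freeze $z=z(t)$. The function $t'\mapsto h_k(x(t'))-\langle v_k(t),x(t')\rangle$ is minimal at $t'=t$. Therefore $\frac{d}{dt}h_k(x)=\langle v_k,\dot x\rangle$, and the derivative of $a_k(z,p(\cdot))$ at $t$ is $-\langle\dot v_k,z-x\rangle$. Likewise, that of $b_j(z,p(\cdot))$ is $-\langle\dot w_j,z-x\rangle$.

Consequently, between $t$ and $t'$, each of the following $m+2$ quantities changes by at most $(u|\dot p|+o(1))|t'-t|$: the function $a_0$, the $m$ maxima in $\Gamma$, and $\frac12|z-x|^2$. Using $z$ as a trial point at $t'$, we get
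\[
 M(t')-M(t)\le\gamma\dot c\,(t'-t)+\big((m+2)cu|\dot p|+o(1)\big)|t'-t| .
\]
Letting $t'\to t$ from both sides proves \eqref{eq:env}.
\end{proof}

Call a pair $(p,c)\in P_0\times[1,+\infty)$ \emph{stalled} if $2Lu<\varphi(x)$. For stalled pairs $u<\varphi(x)/2\le\gamma\le3\varphi(x)/2$, and for all other pairs $\gamma\le3Lu$. The second part of the next lemma is a {\L}ojasiewicz inequality that is uniform in the penalty parameter.

\begin{lemma}\label{lem:loj}
\begin{enumerate}
\item If $p\in P_0$ and $\varphi(x)$ is small enough, then $\varphi(x)^2\le2\delta(p)$.
\item For every $\nu\in\mathbb R$ there are $\theta\in(0,1)$ and $\varepsilon>0$ such that $cu\ge(M-\nu)^\theta$ for all non-stalled pairs with $0<M-\nu<\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1.} Apply the construction above with $a_0$ replaced by zero and $c=1$. Then $M=\varphi(x)-u^2/2$, $u^2\le2\delta(p)$, and \eqref{eq:env} still holds. If the claim fails, (S1) gives a definable curve $p(t)$, $0<t<1$, with $u<\varphi(x)<t$. Along it $\varphi(x)/2\le M<t$, so $|\dot M|\le2(m+2)M|\dot p|$. The curve has finite length, so $\log M$ is bounded near $t=0$. This contradicts $M\to0$.

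\textbf{Part 2.} Let $\psi(t)$ be the infimum of $cu$ over non-stalled pairs with $M=\nu+t$. By (S2), such pairs exist either for no small $t>0$, in which case there is nothing to prove, or for all small $t>0$. In the latter case select them definably with $cu\le\psi(t)+t$. By \eqref{eq:env} and $0\le\gamma\le3Lu$,
\[
 1=\dot M\le cu\,\chi(t),\qquad\chi=3L\,\frac{\max\{\dot c,0\}}{c}+(m+2)|\dot p| .
\]
Near $t=0$ the function $c(t)\ge1$ is monotone. If it is nonincreasing, the first term of $\chi$ vanishes. If it is nondecreasing, then $\log c(t)$ is bounded. In either case $\chi$ is integrable near zero. By (S3), $\chi(t)\le t^{-\theta}/2$ for some $\theta\in(0,1)$ and all small $t$. Hence $\psi(t)\ge2t^\theta-t\ge t^\theta$.
\end{proof}

We shall repeatedly select, by (S1), a definable curve of pairs on which $c\to+\infty$. By (S2), its tail can be parametrised by $c$. Denoting $d/dc$ by a prime, we have $c|p'|\to0$ by (S3), since $p$ is bounded. On such a curve \eqref{eq:env} yields
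\begin{equation}\label{eq:prime}
 M'=\gamma+o(u)\quad\text{as }c\to+\infty .
\end{equation}

\begin{lemma}\label{lem:types}
There are $\varepsilon,C>0$ and a finite set of \emph{types} $(\nu,\beta)$, with $\nu\in\mathbb R$ and $\beta>0$ rational, with the following property. For every stalled pair with $c>1/\varepsilon$ and $\varphi(x)<\varepsilon$ there is a type such that both $\nu-M$ and $c\varphi(x)$ lie in $[C^{-1}c^{-\beta},Cc^{-\beta}]$.
\end{lemma}

\begin{proof}
\textbf{Part 1. The values $M$ are bounded.} We claim that $c\gamma\le1$ for stalled pairs with $c$ large and $\varphi(x)$ small. Otherwise there is a definable curve of stalled pairs with $c\to+\infty$, $\gamma\to0$ and $c\gamma>1$. Since $M'-\gamma=\omega'+c\gamma'$ and $u\le\gamma$, inequality \eqref{eq:env} gives
\[
 |\gamma'|/\gamma\le|\omega'|+(m+2)|p'| .
\]
The right-hand side is integrable at infinity by (S2), which contradicts $\gamma\to0$. Thus, for these pairs, $M=\omega+c\gamma$ lies in a compact interval $I$.

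\textbf{Part 2. Comparison of $\nu-M$ and $c\gamma$.} Fix $\nu\in I$. We claim that, for some $\varepsilon>0$, all stalled pairs with $c>1/\varepsilon$ and $|M-\nu|<\varepsilon$ satisfy
\begin{equation}\label{eq:ratio}
 \varepsilon\le\frac{\nu-M}{c\gamma}\le\frac1\varepsilon .
\end{equation}
Otherwise select a violating pair definably for each $\varepsilon$. On the resulting curve $c\to+\infty$ and $M\to\nu$, while $M'\sim\gamma>0$ by \eqref{eq:prime}. Hence $\nu-M>0$ for large $c$. By (S3), $cM'/(\nu-M)$ has a finite positive limit. Then so does the ratio in \eqref{eq:ratio}, a contradiction.

\textbf{Part 3. Finitely many exponents.} Let $Z$ be the definable set of points $(c,e)=(c,\nu-M)$ produced by the pairs of Part~2. For each point of $Z$ select definably a corresponding $p(c,e)$. Fix $c$. On the section $Z_c\subset(0,\varepsilon)$, outside finitely many points, \eqref{eq:env} and \eqref{eq:ratio} give
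\[
 1\le(m+2)\,c\gamma\,|\partial_ep|\le(m+2)\,\varepsilon^{-1}e\,|\partial_ep| .
\]
By the uniform bound on lengths in (S2), $\int_{Z_c}de/e$ is bounded independently of $c$.

For large $c$, the set $Z$ is a finite union of graphs of definable functions and of bands $e_-(c)<e<e_+(c)$ between such graphs. The integral bound shows that $e_+/e_-$ is bounded for every band. By (S3), on each graph or band $e\asymp c^{-\beta}$ for some rational $\beta\ge0$. Decreasing $\varepsilon$ discards the pieces with $\beta=0$. Together with \eqref{eq:ratio} and $\gamma\asymp\varphi(x)$, this proves the assertion for stalled pairs with $c$ large and $M$ in a neighbourhood of $\nu$. Finitely many such neighbourhoods cover $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose first that $c_n\le c_*$ for all $n$. Summing \eqref{eq:descent} and using $f_0(x_k)\le E_k$, we get
$f_*\le E_n+(c_*-c_n)\sup_{k\ge n}\varphi_k$.
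Since $\{\varphi_n\}$ is bounded and nonnegative, $\sup_{k\ge n}\varphi_k\le2\varphi_n$ for infinitely many $n$. For these $n$ we have $f_*\le\Phi_{2c_*}(x_n)$.

From now on let $c_n\to+\infty$. It suffices to prove statement~2, because \eqref{eq:law} implies $\Phi_c(x_n)\le E_n<f_*$ for each fixed $c$ and all large $n$. By Theorem~\ref{th:feas}, $\varphi_n\to0$, and hence $c_{n+1}-c_n\to0$.

Only large $n$ are considered below. Let $M_n,u_n$ be the values of $M,u$ at $(p_n,c_{n+1})$, and call $n$ stalled if this pair is stalled. Put $s_n=\sqrt{2\Delta_n/c_{n+1}}\ge u_n$. The definitions and \eqref{eq:descent} give
\begin{equation}\label{eq:EM}
 E_{n+1}\le M_n,\qquad|E_n-M_n|\le\rho\varphi_n^2+\tfrac12c_{n+1}u_n^2 .
\end{equation}
If $n$ is not stalled, then $(c_{n+1}-c_n)\varphi_n\le4\rho L^2s_n^2\le\Delta_n/2$. Thus
\begin{equation}\label{eq:ns}
 \varphi_n\le2Ls_n,\qquad E_{n+1}\le E_n-\tfrac12\Delta_n\qquad\text{for non-stalled }n .
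\end{equation}

\textbf{Part 1. Infinitely many indices are stalled.} Suppose not. Then $E_n\ge\underline f$ eventually decreases to some $\nu$. Also $\Delta_n\to0$, so $M_n\to\nu$ by \eqref{eq:EM}. If $E_n=\nu$ for some large $n$, then $s_k=0$ for $k\ge n$. Otherwise Lemma~\ref{lem:loj} and \eqref{eq:EM} give $c_ns_{n-1}\ge(M_{n-1}-\nu)^\theta\ge(E_n-\nu)^\theta>0$. By concavity and \eqref{eq:ns},
\[
 (E_n-\nu)^{1-\theta}-(E_{n+1}-\nu)^{1-\theta}\ge(1-\theta)\frac{c_{n+1}s_n^2}{4c_ns_{n-1}}\ge\frac{1-\theta}4(2s_n-s_{n-1}).
\]
In both cases $\sum s_n<+\infty$. Then $\sum\varphi_n<+\infty$ by \eqref{eq:ns}, and the ceiling bounds $\{c_n\}$, a contradiction.

\textbf{Part 2. The run selects one type.} Assign to each large stalled index $k$ a type $(\nu_k,\beta_k)$ from Lemma~\ref{lem:types}. By \eqref{eq:EM}, $|E_k-M_k|=O(c_k\varphi_k^2)=o(c_k\varphi_k)$. Therefore
\begin{equation}\label{eq:st}
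 \nu_k-E_k\asymp\nu_k-M_k\asymp c_k\varphi_k\asymp c_k^{-\beta_k}\qquad\text{for stalled }k .
\end{equation}
Let $k<l$ be consecutive stalled indices and $k<n\le l$. By \eqref{eq:EM} and \eqref{eq:ns}, $E_l\le E_n\le M_k$. Hence $\nu_l\le\nu_k+o(1)$. There are finitely many types, so $\nu_k$ is eventually nonincreasing, and therefore eventually equal to a constant $\nu$. Now
\[
 c_l^{-\beta_k}\le c_k^{-\beta_k}\lesssim\nu-M_k\le\nu-E_n\le\nu-E_l\lesssim c_l^{-\beta_l}.
\]
Since $c_l\to+\infty$, eventually $\beta_l\le\beta_k$, and so $\beta_k$ is eventually equal to a constant $\beta$. As $c_k\le c_n\le c_l$, the same chain gives $\nu-E_n\asymp c_n^{-\beta}$ for all large $n$.

In particular, $f_0(x_n)\le E_n<\nu$. By \eqref{eq:st}, $f_0(x_k)\to\nu$ along stalled indices. Thus $\nu=f_*$ and
\begin{equation}\label{eq:scale}
 f_*-E_n\asymp c_n^{-\beta}.
\end{equation}

\textbf{Part 3. Estimates for all indices.} By \eqref{eq:descent}, \eqref{eq:ns} and \eqref{eq:st}, there is a constant $C$ with
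\[
 \tfrac12\Delta_n\le E_n-E_{n+1}+C(c_{n+1}-c_n)c_{n+1}^{-1-\beta}.
\]
Sum this inequality, compare the last terms with an integral, and use $E_n<f_*=\lim_kE_k$. We obtain $\sum_{k\ge n}\Delta_k\lesssim c_n^{-\beta}$.

Put $t_n=c_n^{1+\beta}s_n$, so that $t_n^2\le2c_n^{1+2\beta}\Delta_n$. Fix a large $N$ and group the indices $k\ge N$ according to $2^j\le c_k<2^{j+1}$. The tail estimate gives
\begin{equation}\label{eq:T}
 \sum_{N\le k<n}t_k^2\lesssim\sum_{j\ge0\colon2^j\le c_n}2^{j(1+2\beta)}2^{-j\beta}\lesssim c_n^{1+\beta}.
\end{equation}

Next we claim that
\begin{equation}\label{eq:two}
 c_n^{1+\beta}\varphi_n\lesssim1+t_n,\qquad1\lesssim c_n^{1+\beta}\varphi_n+t_n .
\end{equation}
The first relation follows from \eqref{eq:ns} and \eqref{eq:st}. If the second fails, then $\varphi_n+u_n=o(c_n^{-1-\beta})$ along a subsequence. Along it $f_*-M_n\asymp c_{n+1}^{-\beta}$, by \eqref{eq:EM} and \eqref{eq:scale}. Since $\beta$ is rational, (S1) gives a definable curve on which $c\to+\infty$, $f_*-M\asymp c^{-\beta}$ and $\gamma+u=o(c^{-1-\beta})$. By \eqref{eq:prime}, $M'=o(c^{-1-\beta})$. Integration yields $f_*-M=o(c^{-\beta})$, a contradiction.

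\textbf{Part 4. The growth rate.} By \eqref{eq:alt} and Lemma~\ref{lem:loj}, either $c_{n+1}-c_n=\rho\varphi_n$ or $\varphi_n^2\le2\delta_n\le s_n^2/\eta$. Hence
\[
 c_{n+1}-c_n\lesssim\varphi_n\lesssim c_{n+1}-c_n+s_n .
\]
Put $d_n=c_{n+1}^{2+\beta}-c_n^{2+\beta}\asymp c_n^{1+\beta}(c_{n+1}-c_n)$. By \eqref{eq:two}, $d_n\lesssim1+t_n$ and $1\lesssim d_n+t_n$. It follows that $d_n\lesssim1+t_n^2$ and $1\lesssim d_n+t_n^2$. Summing and using \eqref{eq:T}, we get
\[
 c_n^{2+\beta}\lesssim n+c_n^{1+\beta},\qquad n\lesssim c_n^{2+\beta}+c_n^{1+\beta}.
\]
Thus $c_n\asymp n^{1/(2+\beta)}$. Put $\alpha=\beta/(1+\beta)$. In view of \eqref{eq:scale}, the first two relations in \eqref{eq:law} are proved. The third follows from
\begin{equation}\label{eq:am}
 f_*-f_0(x_n)\asymp c_n^{-\beta}+c_n\varphi_n\ge(c_n^{-\beta})^{1-\alpha}(c_n\varphi_n)^\alpha=\varphi_n^\alpha .
\end{equation}

Finally, fix a sufficiently small $\varepsilon>0$. By \eqref{eq:T}, only $O(c_n^{1+\beta})=o(n)$ indices $k<n$ have $t_k>\varepsilon$. At the other indices $\varphi_k\asymp c_k^{-1-\beta}$ by \eqref{eq:two}, and $c_{k+1}\Delta_k=c_{k+1}^2s_k^2/2\lesssim c_k^{-2\beta}$. Together with \eqref{eq:am}, this gives \eqref{eq:dens}.
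\end{proof}

\begin{corollary}\label{cor:exact}
Let $(\mathcal P)$ be subanalytic and $\rho<+\infty$. Let $x_*$ be a feasible limit point with $f_0(x_*)=\limsup_nf_0(x_n)$, for instance a feasible limit of $\{x_n\}$. Suppose that $x_*$ is a local minimiser of $f_0+K\varphi^q$ on $A$ for some $K>0$ and $q\in(0,1]$. Then
\[
 c_n=O\big(n^{(1-q)/(2-q)}\big).
\]
In particular, if the penalty function is locally exact at $x_*$ (the case $q=1$), then $\{c_n\}$ is bounded and the conclusions of Theorem~\ref{th:crit} hold.
\end{corollary}

\begin{proof}
Suppose that $\{c_n\}$ is unbounded. Along a subsequence converging to $x_*$, \eqref{eq:law} gives $0<f_*-f_0(x_n)\le K\varphi_n^q$ and $\varphi_n^\alpha\lesssim\varphi_n^q$. Since $0<\varphi_n\to0$, we get $q\le\alpha<1$. It remains to note that $(1-\alpha)/(2-\alpha)$ decreases in $\alpha$.
\end{proof}

\begin{remark}
The last relation in \eqref{eq:dens} shows what remains of criticality in the unbounded case. Let $z_n$ be the minimiser defining $M_n$. Then
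\[
 c_{n+1}(x_n-z_n)\in\partial_zQ_{c_{n+1}}(z_n,p_n)+N_A(z_n),\qquad c_{n+1}|x_n-z_n|\le\sqrt{2c_{n+1}\Delta_n}.
\]
Thus, along a set of indices of density one, the inclusion expressing generalised criticality holds with a vanishing residual. Exact criticality cannot be expected, since the problem may have no critical points (Example~\ref{ex:alpha}).
\end{remark}

\section{Examples}\label{sec:ex}

\begin{example}[The original method fails on a circle]\label{ex:circle}
Let $d=2$, $e_1=(1,0)$ and $A=\{x\colon|x|\le3\}$. Minimise $g_0(x)=\langle e_1,x\rangle$ subject to $g_1(x)=|x|^2-1=0$, with $h_0=h_1=0$. The constraint gradient does not vanish on $\Omega$, and the only critical points are $\pm e_1$. Here
\[
 \Gamma(z,p)=\max\big\{f_1(z),\,-f_1(z)+|z-x|^2\big\},
\]
and the second term is affine in $z$, with gradient $-2x$.

Let $c_0\ge1/2$ and $|x_0|>1$. Suppose that $|x_n|>1$ and $|x_{n+1}|<3$. Since $e_1-2c_{n+1}x_n\ne0$, the second term cannot be the only active one at $x_{n+1}$. Hence
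\begin{equation}\label{eq:circle}
 f_1(x_{n+1})\ge\tfrac12|x_{n+1}-x_n|^2 .
\end{equation}
This forces $|x_{n+1}|>1$, so by induction $|x_n|>1$ for all $n$. Furthermore, if $1/3\le|x|\le3$, then $y=x/|x|$ satisfies $|y-x|\le\varphi(x)$ and $\Gamma(y,p)=(|x|-1)^2\le\varphi(x)/2$. Thus $\delta_n\ge\varphi_n/2>0$, and all limit points are regular.

Let $\rho=+\infty$. Test \eqref{T1} gives $\varphi_{n+1}\le(1-\eta_1/2)\varphi_n$, and in particular $|x_{n+1}|<3$. By \eqref{eq:circle},
\[
 \sum_{n\ge0}|x_{n+1}-x_n|\le\sqrt{2\varphi(x_0)}\sum_{n\ge1}(1-\eta_1/4)^n\le\frac{6}{\eta_1}\sqrt{\varphi(x_0)} .
\]
Consider the initial guesses with $1<|x_0|<3$ for which the right-hand side is smaller than $\dist(x_0,\{\pm e_1\})$. They form a nonempty open set. From each of them the method converges to a feasible point that is not critical, and hence not generalised critical for any $c$. By Theorem~\ref{th:crit}, $c_n\to+\infty$. So \cite[Thm.~3.10]{D21} does not extend to equality constraints for the original method.

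For any $\rho<+\infty$, in contrast, Theorem~\ref{th:regular} shows that $\{c_n\}$ is bounded and all limit points are critical.
\end{example}

In the remaining examples $A=[0,1]$, $x_0>0$, and there is one constraint $g_1(x)\le0$, with $h_1=0$. The origin is the only critical point of $\varphi$, so $x_n\to0$ by Theorem~\ref{th:feas}.

\begin{example}[Exactness without regularity]
Let $g_0=h_0=x^2$ and $g_1=x^4$. The origin is not regular and the error bound fails there. Nevertheless $\Phi_c$ is exact, so $\{c_n\}$ is bounded for $\rho<+\infty$ by Corollary~\ref{cor:exact}. On the other hand, $Q_c(z,p_n)=(z-x_n)^2+cz^4$, whence $x_n>0$ for all $n$, and $\delta_n=x_n^4$. Replacing $z^4$ by its tangent at $x_n$ gives $\Delta_n\le4c_{n+1}^2x_n^6$. For $\rho=+\infty$, \eqref{eq:alt} therefore yields $c_{n+1}\ge\eta/(4x_n^2)\to+\infty$. So the ceiling matters even for convex inequality constraints.
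\end{example}

\begin{example}[Every rational exponent occurs]\label{ex:alpha}
Let $g_0=-x$, $h_0=0$ and $g_1=|x|^{1/q}$ with rational $q\in(0,1)$, and let $\rho<+\infty$. The origin is not critical for $(\mathcal P)$, so $c_n\to+\infty$. Since $f_*-f_0=\varphi^q$ on $A$, \eqref{eq:dens} gives $\alpha=q$. Hence the bound of Corollary~\ref{cor:exact} is attained. The example also shows the price of the ceiling: the violation decays polynomially, whereas for $\rho=+\infty$ test \eqref{T1} makes it decay geometrically.
\end{example}

\begin{example}[Subanalyticity cannot be dropped]
Let $f_0(x)=x^6\sin^2(1/x)$, $f_0(0)=0$, and $g_1=x^6$. The function $f_0$ is $C^2$ and $f_0''$ is bounded below, so we can take $g_0=f_0+Kx^2$ and $h_0=Kx^2$ with $K$ large. The origin is a global minimiser of $\Phi_c$ for every $c>0$.

Suppose that $c_n\le C$ for all $n$. Choose $b\in(0,x_0)$ with $\sin(2/b)=1$ and $b<1/(3+6C)$. Then $\Phi_c'(b)=(3+6c)b^5-b^4<0$ for all $c\le C$. If $x_n>b$, the convex function $Q_c(z,p_n)=\Phi_c(z)+K(z-x_n)^2$ has a negative derivative at $b$, and so $x_{n+1}>b$. This contradicts $x_n\to0$. Hence $c_n\to+\infty$ despite exactness. The same induction shows that no rule with a bounded penalty parameter can drive these iterates to feasibility.
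\end{example}

\begin{thebibliography}{99}\small
\bibitem{AHPS} R.~Andreani, G.~Haeser, R.~W.~Prado, L.~D.~Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online, 2025, revised 2026.
\bibitem{AB} H.~Attouch, J.~Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.
\bibitem{BHP} J.~Bolte, A.~Hochart, E.~Pauwels. Qualification conditions in semialgebraic programming. \emph{SIAM J. Optim.} 28, 2018.
\bibitem{BP} J.~Bolte, E.~Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. \emph{Math. Oper. Res.} 41, 2016.
\bibitem{BGIK} R.~S.~Burachik, R.~N.~Gasimov, N.~A.~Ismayilova, C.~Y.~Kaya. On a modified subgradient algorithm for dual problems via sharp augmented Lagrangian. \emph{J. Global Optim.} 34, 2006.
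\bibitem{BLN} R.~H.~Byrd, G.~Lopez-Calva, J.~Nocedal. A line search exact penalty method using steering rules. \emph{Math. Program.} 133, 2012.
\bibitem{BNW} R.~H.~Byrd, J.~Nocedal, R.~A.~Waltz. Steering exact penalty methods for nonlinear programming. \emph{Optim. Methods Softw.} 23, 2008.
\bibitem{CGT} C.~Cartis, N.~I.~M.~Gould, Ph.~L.~Toint. On the evaluation complexity of composite function minimization with applications to nonconvex nonlinear programming. \emph{SIAM J. Optim.} 21, 2011.
\bibitem{D21} M.~V.~Dolgopolik. Steering exact penalty DCA for nonsmooth DC optimisation problems with equality and inequality constraints. arXiv:2107.01433, 2021.
\bibitem{D23} M.~V.~Dolgopolik. An adaptive exact penalty method for nonsmooth optimal control problems with nonsmooth nonconvex state and control constraints. arXiv:2302.09343, 2023.
\bibitem{D24} M.~V.~Dolgopolik. A universal convergence theorem for primal-dual penalty and augmented Lagrangian methods. arXiv:2412.14269, 2024.
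\bibitem{vdDM} L.~van den Dries, C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.
\bibitem{HLP} H.~He, R.~Liu, S.~Pan. Proximal-linearized NEP method for composite optimization with set-inclusion and manifold constraints. arXiv:2609.14564, 2026.
\bibitem{Hof} A.~J.~Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{KMP} K.~Kurdyka, T.~Mostowski, A.~Parusi\'nski. Proof of the gradient conjecture of R.~Thom. \emph{Ann. of Math.} 152, 2000.
\bibitem{LHP14} H.~A.~Le Thi, V.~N.~Huynh, T.~Pham Dinh. DC programming and DCA for general DC programs. In \emph{Advanced Computational Methods for Knowledge Engineering}, Springer, 2014.
\bibitem{LP18} H.~A.~Le Thi, T.~Pham Dinh. DC programming and DCA: thirty years of developments. \emph{Math. Program.} 169, 2018.
\bibitem{LB16} T.~Lipp, S.~Boyd. Variations and extension of the convex-concave procedure. \emph{Optim. Eng.} 17, 2016.
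\bibitem{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{Str} A.~S.~Strekalovsky. Local search for nonsmooth DC optimization with DC equality and inequality constraints. In \emph{Numerical Nonsmooth Optimization}, Springer, 2020.
\bibitem{XPZ} J.~Xu, T.~K.~Pong, Y.~Zhang. A smoothing extended sequential quadratic method for difference-of-convex optimization over a convex composite inequality constraint. arXiv:2606.13343, 2026.
\bibitem{YYZZ} J.~J.~Ye, X.~Yuan, S.~Zeng, J.~Zhang. Difference of convex algorithms for bilevel programs with applications in hyperparameter selection. \emph{Math. Program.} 198, 2023.
\end{thebibliography}

\end{document}
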